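\documentclass[journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}

\title{The Worst-Case Price of Distance Information in Collision Avoidance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An eye or a single camera reports the bearing and the loom of a moving obstacle, but not its distance. We determine how much guaranteed performance is lost as a result, assuming that bearing and signed loom are measured exactly. Consider a vehicle with acceleration at most $a$ that can use its full acceleration in an arbitrarily short maneuver before the encounter. It faces any number of obstacles with acceleration at most $A<a$, whose initial states are constrained separately. We prove that every range-based controller that succeeds against acceleration $\Phi(A)=A(3a-A)/(a+A)<\min\{3A,a\}$ can be converted into a monocular controller that succeeds against $A$, with the same separation, time-to-collision and mission guarantees. For deterministic control of a constant-speed unicycle or a point mass, no smaller value than $\Phi(A)$ works for all missions. Without loom, and with a short maneuver, no constant factor works. If the obstacles react with a positive delay, a random maneuver lowers the factor for these vehicles to $1+\varepsilon$ with high probability. Finally, against one obstacle in the empty plane, a point mass loses arbitrarily little separation without distance, whereas a deterministic constant-speed unicycle pays a worst-case factor of at least $1+2/\pi$.
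\end{abstract}

\section{Introduction}
Small aerial and ground robots have to share space with people and vehicles whose motion they cannot predict. Their safety can be certified by several mature methods, among them avoidance control \cite{leitmann}, Hamilton--Jacobi reachability \cite{mitchell} and barrier functions \cite{ames}. In their standard form these methods take the relative position and velocity of each obstacle as input. A robot that carries one camera does not have this input. It sees the direction of an obstacle and the relative rate at which the distance changes.

One response is to design a new control law for the weaker sensor. Steering laws for a unicycle based on the line-of-sight angle and on time-to-collision were given in \cite{cichella,marinho18}. Marinho et al.\ \cite{marinho21}, whose formulation is our starting point, ask for both a minimum separation and a minimum time-to-collision against an obstacle of bounded acceleration, and propose a loom feedback for this purpose. The closest optimality result that we know is that of Molloy, Perez and Williams \cite{molloy}, which builds on \cite{exarchos}. They show that a bearing-only law maximizes the miss distance of a constant-speed aircraft from one slower hazard that can change heading instantaneously. Each of these works treats a particular vehicle and a particular law. They leave open how much of what can be guaranteed with a range sensor can be guaranteed without one.

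Another response is to recover the distance by maneuvering. This is possible for static scenes \cite{vanbreugel,burner}, and for targets whose motion is a polynomial of lower order than the observer's \cite{fogel,ning}. An obstacle that is free to accelerate, however, can keep its distance ambiguous for as long as it likes (Lemma~\ref{lem:pair} below). These methods therefore do not give a worst-case guarantee for such obstacles.

This paper compares the two sensors over all controllers and all missions. We ask for the least $B$ such that \emph{whatever can be guaranteed with range against obstacle acceleration $B$ can be guaranteed without range against obstacle acceleration $A$}. We call it the price of distance information. Measurements are exact throughout, and the vehicle's acceleration is at most $a$. Our main result is that, for $0<A<a$ and deterministic controllers, the price is
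\begin{equation}\label{eq:Phi}
\Phi(A)=A\,\frac{3a-A}{a+A}=a-\frac{(a-A)^2}{a+A}.
\end{equation}
The upper bound holds for every vehicle that can reach acceleration $a$ in a short preliminary maneuver, and for any number of obstacles with separately constrained initial states. The matching lower bound holds for the constant-speed unicycle and the point mass, already with one obstacle. Since $\Phi(A)<3A$, a range-based design can be reused unchanged with a camera if it has a threefold margin in obstacle acceleration. Since $\Phi(A)<a$, the conversion never uses up a strict acceleration advantage.

We then examine the role of each hypothesis. Theorem~\ref{thm:joint} gives the exact price for jointly constrained initial states, when a reduced separation is accepted. Theorem~\ref{thm:loom} shows that loom cannot be dropped if the preliminary maneuver is short. Theorem~\ref{thm:random} shows that randomization removes almost all of the price against obstacles with a reaction delay. Section~\ref{sec:empty} treats one obstacle with no mission constraint.

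Three ideas in the proofs come from elsewhere. The one-parameter family of trajectories that explain a monocular view of a moving object is well known in computer vision \cite{ozden}. Steering by means of an auxiliary simulated state goes back to Krasovskii and Subbotin \cite{krasovskii}. Private random excitation is used against adversaries in dynamic watermarking \cite{kumar}. To our knowledge, the reduction between the two sensors and its exact price are new.

\section{Biological Inspiration}
The image of a small object has angular size inversely proportional to its distance $\rho$. Its relative rate of expansion therefore gives the time-to-collision, without the size or the distance being known \cite{lee}. We call $l=\dot\rho/\rho$ the \emph{loom}. Let $z$ be the relative position of the object and $\lambda$ its line-of-sight angle in an inertial frame. As long as $\rho>0$,
\begin{equation}\label{eq:zeta}
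\zeta(t):=\frac{z(t)}{\rho(0)}
=\exp\Big(\int_0^t l\Big)
\begin{bmatrix}\cos\lambda(t)\\ \sin\lambda(t)\end{bmatrix}.
\end{equation}
Thus $\lambda$, $\dot\lambda$ and $l$ determine $\zeta$ and $\dot\zeta$. An observer with memory lacks only one constant for each obstacle, the \emph{scale} $s=\rho(0)$.

Locusts estimate this constant by swaying the head before a jump. The estimate can be deceived: when the target is moved in step with the head, the locust jumps for a false distance \cite{sobel}. Our upper bound uses the counterpart of the sway, and our lower bound uses the counterpart of the deception.

\begin{rem}
In \cite{marinho21} the loom is set to zero for a receding obstacle. We keep its sign, so contraction of the image is measured as well as expansion.
\end{rem}

\section{Problem Formulation}
The motion takes place in $\mathbb R^2$ over a time interval $[-h,T]$, where $h>0$ and $T\le\infty$. The vehicle is a control system with position $p$. The encounter begins at $t=0$ with the vehicle in a nominal state, in which $p(0)=0$ and $\dot p(0)=v_0$. On $[-h,0]$ the controller may choose any motion that ends in the nominal state. We call this motion the \emph{lead-in}. Corollary~\ref{cor:popup} removes it for the unicycle.

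\begin{asm}\label{asm:vehicle}
Every motion of the vehicle has Lipschitz velocity, with $|\ddot p|\le a$ almost everywhere. The vehicle knows its own motion.
\end{asm}

There are $N$ obstacles with positions $q_i$. We write $z_i=q_i-p$ and $\rho_i=|z_i|$, and define $\lambda_i,l_i,\zeta_i,s_i$ as above.

\begin{asm}\label{asm:obstacle}
Each obstacle has Lipschitz velocity, with $|\ddot q_i|\le A$ almost everywhere for a known $A>0$. It does not touch the vehicle during the lead-in. Its speed is not restricted.
\end{asm}

\begin{asm}\label{asm:sensing}
At time $t$, a \emph{range-based} controller knows all $z_i,\dot z_i$ on $[0,t]$. A \emph{monocular} controller knows all $\lambda_i,\dot\lambda_i,l_i$ on $[-h,t]$. A \emph{bearing-only} controller knows all $\lambda_i,\dot\lambda_i$ on $[-h,t]$.
\end{asm}

A controller acts at a locally finite set of decision times. At each of them it fixes the control up to the next. There is no limit on its rate, memory or computation, and it is deterministic unless we say otherwise.

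\begin{prob}\label{prob:task}
A \emph{task} consists of a horizon $T$, a nonempty closed set $X\subset(\mathbb R^4)^N$, numbers $r>0$ and $\tau_{\rm safe}\ge0$, and an arbitrary set $\mathcal M$ of vehicle motions on $[0,T]$. A controller \emph{accomplishes the task against $A$} if the following hold for all obstacles with acceleration at most $A$ and with $(z_i(0),\dot z_i(0))_{i\le N}\in X$:
\begin{enumerate}
\item $\rho_i\ge r$ on $[0,T]$ for all $i$;
\item $1+\tau_{\rm safe}\,l_i>0$ on $[0,T]$ for all $i$;
\item the motion of the vehicle belongs to $\mathcal M$.
\end{enumerate}
\end{prob}

The first two requirements are those of \cite{marinho21}. The mission $\mathcal M$ can express lanes, known walls, waypoints, deadlines or a fuel budget. A task is \emph{separable} if $X=X_1\times\dots\times X_N$. Every task with one obstacle is separable. So is every task that asks each obstacle to start beyond a given distance and within given velocity limits.

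A lead-in is a \emph{probe of strength $b$} if $|\ddot p|\ge b$ on a set of positive measure. By \emph{the unicycle} we mean
\begin{equation}\label{eq:uni}
\dot p=V(\cos\psi,\sin\psi),\qquad |\dot\psi|\le\omega=a/V,
\end{equation}
with constant $V>0$ and nominal state $p=0$, $\psi=0$. A vehicle \emph{contains the unicycle} if it can fly, through its nominal state, every path of \eqref{eq:uni} that has $p(0)=0$ and $\psi(0)=0$. The point mass $\ddot p=u$, $|u|\le a$, with $v_0=(V,0)$ is an example. Such a vehicle has a probe of strength $a$ for every $h>0$.

\section{Phantom Obstacles}
This section shows how to run a range-based controller on monocular data. For $0<\kappa\le1$, a \emph{$\kappa$-bracket} is a list of numbers $\underline s_i$, computed at time $0$, such that
\[
\kappa s_i\le\underline s_i\le s_i\qquad(i=1,\dots,N).
\]

\begin{lem}\label{lem:bracket}
A probe of strength $b>A$ gives a monocular controller a $\kappa$-bracket with $\kappa=(b-A)/(b+A)$.
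\end{lem}

\begin{proof}
We have $s_i\ddot\zeta_i=\ddot q_i-\ddot p$, so almost everywhere
\[
|\ddot p|-A\le s_i|\ddot\zeta_i|\le|\ddot p|+A .
\]
On the part of the lead-in where $|\ddot p|\ge b$, the measured quantity $(|\ddot p|-A)/|\ddot\zeta_i|$ therefore lies in $[\kappa s_i,s_i]$ almost everywhere. Let $\underline s_i$ be its essential supremum there.
\end{proof}

A bracket leaves errors in position and velocity that are proportional to the distance and to the relative speed. These errors can be arbitrarily large. The point of the next lemma is that they never have to be estimated. If the guessed scale is kept constant, the erroneous data describe exactly some other obstacle, whose acceleration is bounded.

\begin{lem}\label{lem:transfer}
Let $A\le a$, and suppose that a $\kappa$-bracket is available.
\begin{enumerate}
\item[(a)] If a separable task can be accomplished with range against $a-\kappa(a-A)$, then a monocular controller accomplishes it against $A$.
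\item[(b)] If an arbitrary task can be accomplished with range against $(a+A)/\kappa-a$, then a monocular controller accomplishes it against $A$, with $r$ replaced by $\kappa r$.
\end{enumerate}
\end{lem}

\begin{proof}
At time $0$ we choose constants $\sigma_i>0$ such that
\begin{equation}\label{eq:inX}
\big(\sigma_i\zeta_i(0),\sigma_i\dot\zeta_i(0)\big)_{i\le N}\in X .
\end{equation}
From then on we give the signals $\sigma_i\zeta_i$ and $\sigma_i\dot\zeta_i$ to the range-based controller and apply its output. Put $k_i=\sigma_i/s_i$. These signals are the relative position and velocity of the \emph{phantom}
\begin{equation}\label{eq:phantom}
\hat q_i=p+\sigma_i\zeta_i=(1-k_i)\,p+k_i\,q_i .
\end{equation}
It has distance $k_i\rho_i$ and loom $l_i$. Whatever the vehicle does,
\begin{equation}\label{eq:phacc}
|\ddot{\hat q}_i|\le|1-k_i|\,a+k_iA .
\end{equation}
Suppose that the right side is at most the bound for which the range-based controller is certified. The closed-loop motion is then the response of that controller to admissible obstacles $\hat q_i$ that start in $X$. Hence the mission and the loom requirement are met, and $k_i\rho_i\ge r$. By causality this reasoning applies on every interval on which all $\rho_i$ are positive. So no $\rho_i$ reaches zero, and \eqref{eq:zeta} remains valid. It remains to choose the $\sigma_i$.

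(a) Let $\sigma_i$ be the least $\sigma\ge\underline s_i$ for which $\sigma(\zeta_i(0),\dot\zeta_i(0))\in X_i$. The set of such $\sigma$ is closed and contains $s_i$. Hence $\kappa\le k_i\le1$, and \eqref{eq:inX} holds because $X$ is a product. The right side of \eqref{eq:phacc} equals $a-k_i(a-A)\le a-\kappa(a-A)$. Moreover $\rho_i\ge k_i\rho_i\ge r$.

(b) Choose any $(\sigma_i)$ in the box $\prod_i[\underline s_i,\underline s_i/\kappa]$ that satisfies \eqref{eq:inX}. The true scales show that one exists, and that $\kappa\le k_i\le1/\kappa$. The right side of \eqref{eq:phacc} is at most
\[
A+(1/\kappa-1)(a+A)=(a+A)/\kappa-a,
\]
and $\rho_i\ge r/k_i\ge\kappa r$.
\end{proof}

\begin{rem}
A bracket can also be obtained from three noisy frames. Let $\mathrm D f=4\big(f(0)-2f(-h/2)+f(-h)\big)/h^2$, so that $|\mathrm Dq_i|\le A$. Suppose that the three samples of $\zeta_i$ have errors at most $\nu/s_i$, and that $b=|\mathrm Dp|$ exceeds $A'=A+16\nu/h^2$. The proof of Lemma~\ref{lem:bracket}, with $\mathrm D$ in place of the second derivative, gives $\kappa=(b-A')/(b+A')$. We do not treat noise in the signals passed to the range-based controller.
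\end{rem}

\section{Ambiguous Encounters}
This section prepares the lower bounds. Here $0<A<a$, the vehicle contains the unicycle, and
\[
\alpha=\frac Aa,\qquad \kappa_0=\frac{a-A}{a+A},\qquad y(t)=p(t)-v_0t .
\]
Note that $y(0)=\dot y(0)=0$. An obstacle \emph{coasts} if its acceleration is zero. The first lemma shows that no deterministic maneuver gives a better bracket than a probe of strength $a$.

\begin{lem}\label{lem:pair}
Let $\xi=(z,w)\in\mathbb R^4$. For every motion of the vehicle, the obstacles
\begin{align*}
q^{\rm far}(t)&=v_0t+(z+tw)-\alpha y(t),\\
q^{\rm near}(t)&=v_0t+\kappa_0(z+tw)+\alpha y(t)
\end{align*}
have acceleration at most $A$. Their relative states at time $0$ are $\xi$ and $\kappa_0\xi$, and their monocular measurements are identical.
\end{lem}

\begin{proof}
Their accelerations are $\mp\alpha\ddot p$. Since $\kappa_0(1+\alpha)=1-\alpha$, we have $q^{\rm near}-p=\kappa_0(q^{\rm far}-p)$.
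\end{proof}

We will use oncoming obstacles with relative initial state
\[
\xi(W,t_*,d)=\big((Wt_*,d),\,(-W,0)\big).
\]
Such an obstacle is due at time $t_*$ at lateral offset $d$. Note that $\kappa_0\,\xi(W,t_*,d)=\xi(\kappa_0W,t_*,\kappa_0d)$. If $W\ge ah$, the two obstacles of Lemma~\ref{lem:pair} do not touch the vehicle during the lead-in. Indeed, the first coordinate of $q^{\rm far}-p$ is then at least $Wt_*+W|t|-at^2>0$.

\begin{lem}\label{lem:oncoming}
Fix $B\ge0$ and $W_0>0$. There is a constant $C$ such that the following holds whenever $0<t_*\le\tau\le1/\omega$ and $W\ge W_0$. Let the vehicle fly a unicycle path $\gamma$ with second coordinate $Y$. Let an obstacle start from $\xi(W,t_*,d)$, and put $g=|d-Y(t_*)|$.
\begin{enumerate}
\item[(a)] If the obstacle coasts, then $\rho(t_*)\le g+C\tau^3$.
\item[(b)] If its acceleration is at most $B$, then on $[0,2\tau]$
\[
\rho\ge\min\{a\tau^2,\ g-Bt_*^2/2-C\tau^3\}.
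\]
\end{enumerate}
\end{lem}

\begin{proof}
On $[0,2\tau]$ the first coordinate of $\gamma$ is $Vt+O(\tau^3)$, and $|\dot Y|\le2a\tau$. Hence
\[
z(t)=\big(W(t_*-t)+O(\tau^3),\ d-Y(t)\big)+E(t),
\]
where $E=0$ in (a) and $|E(t)|\le Bt^2/2$ in (b). This gives (a). If $\rho(t)<a\tau^2$, the first coordinate forces $|t-t_*|=O(\tau^2)$. Then $Y(t)-Y(t_*)$ and $t^2-t_*^2$ are $O(\tau^3)$, and the second coordinate gives (b).
\end{proof}

Our missions are forks. Let $\gamma^1,\gamma^2$ be unicycle paths from the nominal state, with $\gamma^1(t)\ne\gamma^2(t)$ for all small $t>0$. The mission $\mathcal M_\varepsilon$ requires the vehicle either to satisfy $|p-\gamma^1|\le\varepsilon$ throughout $[0,T]$, or to satisfy $|p-\gamma^2|\le\varepsilon$ throughout $[0,T]$.

\begin{lem}\label{lem:fork}
Let $X=\{\xi^1,\xi^2\}$, and assume the following.
\begin{enumerate}
\item[(i)] For some $\delta_0>0$, the obstacles have two admissible causal responses to the vehicle's motion on $[-h,\delta_0]$. They pass through $\xi^1$ and $\xi^2$ at time $0$, and give the controller identical measurements.
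\item[(ii)] For $j=1,2$ there is $t_j\in(0,T]$ such that one of the obstacles, coasting from its state in $\xi^{3-j}$, is closer than $At_j^2/2$ to $\gamma^j(t_j)$ at time $t_j$.
\end{enumerate}
Then, for all sufficiently small $\varepsilon>0$, no deterministic controller guarantees against $A$ both the mission $\mathcal M_\varepsilon$ and a separation greater than $\varepsilon$.
\end{lem}

\begin{proof}
Consider the obstacle in (ii). Admissible motion on $[0,\delta]$, followed by coasting, displaces its position at time $t_j$ by at most $A\delta t_j$. A constant acceleration on $[\delta,t_j]$ can add any displacement of length at most $A(t_j-\delta)^2/2$. So for small $\delta\le\delta_0$ it can reach $\gamma^j(t_j)$ at time $t_j$, whatever it did before time $\delta$. Fix such a $\delta$ for both $j$, with $\gamma^1(\delta)\ne\gamma^2(\delta)$, and let $2\varepsilon<|\gamma^1(\delta)-\gamma^2(\delta)|$.

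By (i) and induction over the decision times, a given controller produces the same motion on $[-h,\delta]$ under both responses. At time $\delta$ it is within $\varepsilon$ of at most one path. If it is near neither, the mission has failed. If it is near $\gamma^j$, take the response through $\xi^{3-j}$ and send the obstacle to $\gamma^j(t_j)$. Then either the mission fails, or the distance at time $t_j$ is at most $\varepsilon$.
\end{proof}

For a given deterministic controller, the obstacle trajectories obtained in this way are fixed functions of time. They do not require the obstacle to sense anything.

\section{Main Result}
Assumptions \ref{asm:vehicle}--\ref{asm:sensing} are in force. In all lower bounds we take $\tau_{\rm safe}=0$.

\begin{thm}[Price of Distance Information]\label{thm:main}
Let $h>0$ and $N\ge1$ be arbitrary.
\begin{enumerate}
\item[(a)] Let $A<a$, and let the vehicle have a probe of strength $a$. Every separable task that can be accomplished with range against $\Phi(A)$ can be accomplished by a monocular controller against $A$. With a probe of strength $b\in(A,a]$, the same holds with $\Phi(A)$ replaced by $A+2A(a-A)/(b+A)$.
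\item[(b)] Let $A\ge a$. Every separable task that can be accomplished with range against $A$ can be accomplished by a monocular controller against $A$. No probe is needed.
\item[(c)] Let $A<a$, and let the vehicle contain the unicycle. For every $B\in[0,\Phi(A))$ there is a task with one obstacle that can be accomplished with range against $B$, but by no deterministic monocular controller against $A$. This remains true if the monocular controller has to keep only a prescribed positive fraction of $r$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Combine Lemma~\ref{lem:bracket} with Lemma~\ref{lem:transfer}(a). For $\kappa=(b-A)/(b+A)$,
\[
a-\kappa(a-A)=A+\frac{2A(a-A)}{b+A},
\]
which is $\Phi(A)$ when $b=a$.

(b) The task can be accomplished, so $s_i\ge r$ for every state in $X$. Use the construction of Lemma~\ref{lem:transfer}(a) with $\underline s_i=r$. Then $0<k_i\le1$, so the right side of \eqref{eq:phacc} is at most $A$, and $\rho_i\ge k_i\rho_i\ge r$.

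(c) Choose $0<\eta<\min\{A,(\Phi(A)-B)/3\}$, and put
\[
D=a-A+\eta,\qquad \mu_1=a,\qquad \mu_2=\kappa_0D-A+\eta .
\]
Then $|\mu_2|<a$. Since $\Phi(A)=a-\kappa_0(a-A)$, we have
\begin{align}
\mu_1-\kappa_0D=D-\mu_2&=\Phi(A)-\kappa_0\eta\ge B+2\eta,\label{eq:wide}\\
\mu_1-D=\kappa_0D-\mu_2&=A-\eta.\label{eq:narrow}
\end{align}
Fix $W\ge ah$. For small $\tau>0$ put $H=\tau^2/2$, $T=2\tau$ and $r=\eta H$. Let $\gamma^j$ be the unicycle path with constant turn rate $\mu_j/V$. Its second coordinate at time $\tau$ is $\mu_jH+O(\tau^4)$. Take the mission $\mathcal M_\varepsilon$ and $X=\{\xi^1,\xi^2\}$, where
\[
\xi^2=\xi(W,\tau,DH),\qquad \xi^1=\kappa_0\xi^2 .
\]

The range-based controller flies $\gamma^j$ when the initial state is $\xi^j$. By \eqref{eq:wide} and Lemma~\ref{lem:oncoming}(b), its separation against $B$ is at least $2\eta H-O(\tau^3)$. This exceeds $r$ for small $\tau$.

For a monocular controller, hypothesis (i) of Lemma~\ref{lem:fork} holds by Lemma~\ref{lem:pair}. Hypothesis (ii) holds with $t_1=t_2=\tau$ for small $\tau$, by \eqref{eq:narrow} and Lemma~\ref{lem:oncoming}(a). Having fixed $\tau$, take $\varepsilon$ as in Lemma~\ref{lem:fork} and smaller than the prescribed fraction of $r$.
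\end{proof}

As $\Phi(A)/A\to3$ when $A/a\to0$, the constant $3$ is the best possible uniform factor.

\begin{rem}
Parts (a) and (b) hold in any dimension, with the bearing read as a unit vector. Their phantoms are convex combinations of $p$ and $q_i$, so a speed limit shared by the vehicle and the obstacles passes to the phantoms. In the model of \cite{marinho21}, with total turn rate at most $\omega$, one may take
\begin{align*}
A^2&=a_{\rm o,max}^2+V_{\rm o,max}^2\dot\psi_{\rm o,max}^2,\\
a^2&=a_{\rm r,max}^2+V_{\rm r,max}^2\omega^2,
\end{align*}
and a turn at full rate is a probe of strength $V_{\rm r,min}\omega$.
\end{rem}

At an arbitrarily small cost, the unicycle can do without the lead-in and can handle obstacles that pop up during the mission.

\begin{cor}\label{cor:popup}
Consider the unicycle on $[0,\infty)$ with no lead-in, and let $A<a$. For $i\le N$, obstacle $i$ appears at a time $t_i$ at positive distance, with $(t_i,q_i(t_i),\dot q_i(t_i))$ in a closed set $Q_i$. Appearances are decision times. Suppose that a range-based controller guarantees separation $r$ and a mission $\mathcal M$ against $\Phi(A)$. Then, for every $\varepsilon\in(0,r)$, a monocular controller guarantees against $A$ the separation $r-\varepsilon$ and a path uniformly within $\varepsilon$ of a path in $\mathcal M$.
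\end{cor}

\begin{proof}
Put $\Delta=\varepsilon/(4NV)$. As a probe, turn left at full rate for time $\Delta$ and then right for time $\Delta$. This restores the heading. After the first complete probe that follows $t_i$, Lemma~\ref{lem:bracket} brackets $\rho_i(t_i)$. Define the phantom \eqref{eq:phantom} on $[t_i,\infty)$, using the least scale not below $\underline s_i$ that puts its appearance in $Q_i$. As before, $\kappa_0\le k_i\le1$ and $|\ddot{\hat q}_i|\le\Phi(A)$.

Simulate a second unicycle $\tilde p$, driven by the range-based controller against the phantoms. The real vehicle replays the turn rates of $\tilde p$. Whenever some obstacle present has not yet been bracketed, it suspends the replay and probes. It then resumes where it stopped. This is causal, because during replay all phantoms are known up to the present time.

There are at most $N$ probes, so the time $\Lambda$ spent probing up to time $t$ is at most $2N\Delta$. Both $p(t)$ and $\tilde p(t)$ are within $V\Lambda$ of $\tilde p(t-\Lambda)$. Thus $|p-\tilde p|\le\varepsilon$. Finally, $\tilde p\in\mathcal M$ and
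\[
\rho_i\ge|\hat q_i-p|\ge|\hat q_i-\tilde p|-\varepsilon\ge r-\varepsilon .
\]
The construction is well defined if the controller is given $z_i/\rho_i(t_i)$, and this last bound shows that the camera supplies that signal at all times.
\end{proof}

The set of all states from which several obstacles can be avoided is in general not a product. The next theorem covers such sets. Define
\[
\Psi(A)=\min\Big\{A\,\frac{3a+A}{a-A},\ 2a+A\Big\}.
\]
The two expressions agree at $A=(\sqrt2-1)a$, and it follows that $\Psi(A)\le(3+2\sqrt2)A$.

\begin{thm}[Joint Constraints]\label{thm:joint}
Let $A<a$, and let the vehicle have a probe of strength $a$. Every task that can be accomplished with range against $\Psi(A)$ can be accomplished by a monocular controller against $A$, with $r$ replaced by $\kappa_0r$. If the vehicle contains the unicycle, then for deterministic controllers $\Psi(A)$ cannot be lowered, even for $N=2$ and with any positive constant in place of $\kappa_0$.
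\end{thm}

\begin{proof}
We have $(a+A)/\kappa_0-a=A(3a+A)/(a-A)$. So if the first expression in $\Psi$ is the smaller, Lemmas \ref{lem:bracket} and \ref{lem:transfer}(b) apply.

Otherwise, fly any fixed motion $p\in\mathcal M$. To see that this is safe, feed the resulting $z_i$ to a simulated copy $\tilde p$ of the vehicle under the range-based controller. The copy faces the obstacles $\tilde p+q_i-p$, which start in $X$ and have acceleration at most $2a+A$. Hence the $z_i$ meet the first two requirements of Problem~\ref{prob:task}.

For the lower bound, let $0\le B<\Psi(A)$ and put $D=(a+A-\eta)/\kappa_0$. For small $\eta\in(0,A)$,
\[
\min\{D-a,\ \kappa_0D+a\}\ge B+2\eta,\quad \kappa_0D-a=A-\eta .
\]
Take $W,\tau,H,T,r$ as in the proof of Theorem~\ref{thm:main}(c). Let $\gamma^1$ and $\gamma^2$ be the left and right turns at full rate. With $\xi_\pm=\xi(W,\tau,\pm DH)$, define the two joint states
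\[
\xi^1=(\xi_+,\kappa_0\xi_-),\qquad \xi^2=(\kappa_0\xi_+,\xi_-).
\]
By Lemma~\ref{lem:oncoming}(b), flying $\gamma^j$ from $\xi^j$ keeps separation $r$ from both obstacles against $B$, if $\tau$ is small. Lemma~\ref{lem:pair}, applied to each obstacle, gives hypothesis (i) of Lemma~\ref{lem:fork}. In $\xi^{3-j}$ the obstacle on the side of $\gamma^j$ is the near one, and Lemma~\ref{lem:oncoming}(a) gives (ii). Lemma~\ref{lem:fork} completes the proof.
\end{proof}

The next two results use a \emph{weave} with quarter time $\Delta$. It consists of the turn rates $\omega,-\omega,-\omega,\omega$, each held for time $\Delta$. A weave restores both the heading and the lateral position.

\begin{thm}[Loom Is Necessary]\label{thm:loom}
Let the vehicle contain the unicycle, and let $0<A<a$ and $0\le B<a$. There are $h_0>0$ and a task with one obstacle that can be accomplished with range against $B$, but by no deterministic bearing-only controller against $A$ if $h\le h_0$.
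\end{thm}

When $\Phi(A)\le B$, Theorem~\ref{thm:main}(a) shows that the same task can be accomplished with loom, for every $h>0$.

\begin{proof}
Choose $\nu\in(0,1/4]$ with $a(1-\nu)^2>B$, and let
\[
2\eta=\min\{(a-B)\nu^2,\ a(1-\nu)^2-B\}.
\]
For small $\tau$ put $T=2\tau$, $r=\eta\tau^2/2$, and
\[
\xi^1=\xi(V/\nu,\nu\tau,0),\qquad \xi^2=\xi(V,\tau,0).
\]
Both obstacles start at distance $V\tau$ straight ahead. Let $\gamma^1$ be a weave with quarter time $\nu\tau$, followed by straight motion. Let $\gamma^2$ go straight until time $\nu\tau$ and then turn at full rate. By Lemma~\ref{lem:oncoming}(b), flying $\gamma^j$ from $\xi^j$ keeps separation $r$ against $B$ for small $\tau$.

The lateral position of $\gamma^1$ is zero at $t_1=\tau$, and that of $\gamma^2$ is zero at $t_2=\nu\tau$. Hence Lemma~\ref{lem:oncoming}(a) gives hypothesis (ii) of Lemma~\ref{lem:fork} for small $\tau$. Fix such a $\tau$.

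For (i), let the obstacle from $\xi^1$ coast. Its relative position is $z^1=(V\tau-Vt/\nu,0)-y$. Give the obstacle from $\xi^2$ the relative position
\[
z^2=kz^1=(V\tau-Vt,0)-ky,\quad k(t)=\frac{1-t/\tau}{1-t/(\nu\tau)} .
\]
Near $t=0$ both are nonzero, and they have the same bearing. The second obstacle passes through $\xi^2$ and has acceleration $(1-k)\ddot y-2\dot k\dot y-\ddot ky$. Since $k(0)=1$, $|\dot y|\le a|t|$ and $|y|\le at^2/2$, this is $O(|t|)$, uniformly over the motions of the vehicle. It is therefore at most $A$ on some interval $[-h_0,h_0]$, and Lemma~\ref{lem:fork} applies with $\delta_0=h_0$.
\end{proof}

The obstacles of Lemma~\ref{lem:pair} must anticipate the probe or copy it instantly. We say that the obstacles have \emph{reaction delay} $\Delta_0>0$ if their motion up to time $t$ is a function of the vehicle's motion up to time $t-\Delta_0$ and of random variables independent of the vehicle's random choices.

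\begin{thm}[Random Probes]\label{thm:random}
Let the vehicle contain the unicycle, let $A<a$ and $0<\varepsilon\le1$, and let $n$ be a positive integer with $h/(4n)\le\min\{\Delta_0,1/\omega\}$. Suppose that a task can be accomplished with range against $(1+\varepsilon)A$. Consider obstacles that start in $X$, have acceleration at most $A$ and have reaction delay $\Delta_0$. Then a randomized monocular controller meets the requirements of the task with probability at least
\[
1-2N\exp(-n\varepsilon^2/72).
\]
If the task is not separable, $r$ is replaced by $(1-\varepsilon/2)r$.
\end{thm}

\begin{proof}
The lead-in consists of $n$ weaves with quarter time $\Delta=h/(4n)$. The turn rates of the $j$th weave, which starts at time $t_j$, are multiplied by an independent uniform sign $\chi_j$. The end state of a weave does not depend on its sign, so the lead-in can be made to end in the nominal state.

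During the first quarter of the $j$th weave, the lateral velocity of the vehicle changes by $\chi_jb\Delta$, where
\[
b=V\sin(\omega\Delta)/\Delta\ge5a/6 .
\]
Let that of obstacle $i$ change by $d_{ij}\Delta$. Then $|d_{ij}|\le A$. By the reaction delay, $d_{ij}$ depends only on $\chi_1,\dots,\chi_{j-1}$ and on the obstacles' own randomness. With $e_2=(0,1)$, the measured quantity
\[
G_i=-\frac1{n\Delta}\sum_{j=1}^n\chi_j\,e_2\cdot\big(\dot\zeta_i(t_j+\Delta)-\dot\zeta_i(t_j)\big)
\]
satisfies $s_iG_i=b-\frac1n\sum_j\chi_jd_{ij}$.

The terms $\chi_jd_{ij}$ are martingale differences bounded by $A$. By Azuma's inequality \cite{azuma}, their mean exceeds $\eta$ in modulus with probability at most $2\exp(-n\eta^2/(2A^2))$. Take $\eta=\varepsilon A/6$. With the stated probability, $|s_iG_i-b|\le\eta$ for all $i$. On this event, $\underline s_i=(b-\eta)/G_i$ is a $\kappa$-bracket with $\kappa=(b-\eta)/(b+\eta)$. Since $b-\eta\ge2a/3$,
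\[
1/\kappa-1\le3\eta/a=\varepsilon A/(2a).
\]
Both acceleration bounds in Lemma~\ref{lem:transfer} are then at most $(1+\varepsilon)A$, and $\kappa\ge1-\varepsilon/2$. The proof of that lemma applies to each run on which the bracket is valid.
\end{proof}

\section{Results in the Empty Plane}\label{sec:empty}
The lower bounds above use a mission that forces an early choice. We now ask whether distance has any value when there is one obstacle, $A<a$, and separation is the only requirement. The answer depends on the vehicle.

\subsection{Scenario 1: The Point Mass}
Let $\ddot p=u$ with $|u|\le a$, and let $T=\infty$. Put $c=a-A$ and
\[
m(z,w)=\min_{\tau\ge0}\big(|z+\tau w|+c\tau^2/2\big).
\]
For every $(z,w)$ there is a unit vector $e$ such that
\begin{equation}\label{eq:cert}
e\cdot(z+\tau w)+c\tau^2/2\ge m(z,w)\quad\text{for all }\tau\ge0 .
\end{equation}
Indeed, the left side is affine in $e$ and convex in $\tau$, and the unit disc is compact. So the minimax theorem \cite{sion} gives such an $e$ with $|e|\le1$. At a minimizing $\tau$, \eqref{eq:cert} forces $|e|=1$ or $z+\tau w=0$. In the second case $z$ and $w$ lie on one line through the origin, and we can add to $e$ a vector orthogonal to that line to make it a unit vector.

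Fix a target separation $r$ and a frame period $\Delta$. Put
\[
\varepsilon=\Delta\sqrt{2cr}+c\Delta^2/2,\qquad R(\sigma)=r-\varepsilon\ln(\sigma/r).
\]
At each frame, the monocular law solves
\begin{equation}\label{eq:root}
m(\sigma\zeta,\sigma\dot\zeta)=R(\sigma)
\end{equation}
for $\sigma>0$. It takes a unit vector $e$ that satisfies \eqref{eq:cert} for $(\sigma\zeta,\sigma\dot\zeta)$, and applies $u=-ae$ until the next frame. The root exists and is unique, because the left side of \eqref{eq:root} is continuous and nondecreasing in $\sigma$, while $R$ decreases strictly from $+\infty$ to $-\infty$. In words, the law places the obstacle at the nearest distance from which escape is still possible. It uses no probe.

\begin{thm}\label{thm:mass}
The largest separation that a range-based controller can guarantee from $(z,w)$ is $m(z,w)$. From every initial state with $m\ge r$, the monocular law guarantees
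\[
\rho(t)\ge r-\varepsilon\ln\big(\rho(0)/r\big)\qquad\text{for all }t\ge0 .
\]
\end{thm}

The loss tends to zero with $\Delta$, and no margin in $A$ is needed.

\begin{proof}
The first statement is a classical calculation for linear games. An obstacle that uses $\ddot q=(A/a)\ddot p$ makes $|\ddot z|\le c$. Hence $\rho(\tau)\le|z+\tau w|+c\tau^2/2$ for all $\tau$. Conversely, $u=-ae$ gives $e\cdot\ddot z\ge c$, and then $\rho\ge m(z,w)$ by \eqref{eq:cert}.

For the second statement put $s=\rho(0)\ge r$. We may assume that $R(s)>0$. Since $\rho\ge m(z,\dot z)$, it suffices to show that $m(z,\dot z)\ge R(s)$ at all times. This holds initially, as $R(s)\le r$.

Suppose that it holds at a frame time $t$, with relative state $(z,w)$. The root of \eqref{eq:root} then satisfies $k=\sigma/s\le1$. Let $0\le\delta\le\Delta$ and $\tau\ge0$, and put
\begin{align*}
Z&=z(t+\delta)+\tau\dot z(t+\delta)\\
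&=z+(\delta+\tau)w+\int_0^\delta(\delta+\tau-\vartheta)\,\ddot z(t+\vartheta)\,d\vartheta .
\end{align*}
We must show that $|Z|+c\tau^2/2\ge R(s)$. This is clear if $\tau\ge\sqrt{2r/c}$. Otherwise the integral of the kernel,
\[
I=\delta\tau+\delta^2/2=\big((\delta+\tau)^2-\tau^2\big)/2,
\]
satisfies $cI\le\varepsilon$. We use $|Z|\ge k\,e\cdot Z$, the bound $e\cdot\ddot z\ge c$, and \eqref{eq:cert} for $(kz,kw)$ at $\delta+\tau$. They give
\begin{align*}
|Z|+c\tau^2/2&\ge R(\sigma)-(1-k)cI\\
&\ge R(s)+\varepsilon\big(\ln(1/k)-(1-k)\big)\ge R(s).
\end{align*}
Induction over the frames completes the proof.
\end{proof}

\subsection{Scenario 2: The Unicycle}
A constant-speed unicycle can fall behind its nominal position by turning, but it cannot get ahead of it. Suppose that an obstacle is about to cross behind the vehicle. If the obstacle is distant, the vehicle should go straight. If it is close, the vehicle may do better to turn and let it cross in front. This asymmetry makes distance valuable even without a mission.

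\begin{thm}\label{thm:uni}
Let the vehicle be the unicycle, and let $0\le\beta<1+2/\pi$. For all sufficiently small $A/a>0$ there is a task with one obstacle, a finite horizon and no requirement other than separation, which can be accomplished with range against $\beta A$ but by no deterministic monocular controller against $A$.
\end{thm}

\begin{proof}
Choose units so that $V=\omega=a=1$. Fix $\beta'\in(\beta,1+2/\pi)$ and $\delta\in(0,1)$ with
\begin{equation}\label{eq:delta}
\pi+\pi^2/2-2\pi\delta>\beta'\pi^2/2 .
\end{equation}
Put $c_0=\delta/2-\sin(\delta/2)$, so that $0<c_0\le\sin\delta$. Let $A$ be so small that $(1+\beta')A\pi^2/2<c_0$. Define
\[
D=\pi(1+A)/2,\qquad r=D-\beta'A\pi^2/2>0 .
\]
Then $\kappa_0D=\pi-D=D-\pi A$. Take $T=2\pi$ and $X=\{\xi,\kappa_0\xi\}$, where $\xi=((-D,W\pi),(0,-W))$ and $W$ is large.

Write $z=(z_x,z_y)$. For the initial state $k\xi$, with $k\in\{\kappa_0,1\}$, and any motions with the given acceleration bounds,
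\[
z_x(t)=L(t)-kD+E(t),\quad z_y(t)=kW(\pi-t)+O(1).
\]
Here $L(t)=\int_0^t(1-\cos\psi)$ is the lag of the vehicle, and $E$ is the first coordinate of the obstacle's displacement from coasting. The function $z_x$ is Lipschitz uniformly in $W$. The function $z_y$ has a zero, and $|z_y|<r$ forces $t=\pi+O(1/W)$. For large $W$, therefore, the separation $r$ is kept if $|z_x(\pi)|$ exceeds $r$ by a fixed amount, and violated if it falls short by a fixed amount. There is also no contact during the lead-in.

With range, go straight from $\xi$, so that $L(\pi)=0$. From $\kappa_0\xi$, turn at full rate, so that $L(\pi)=\pi$. In both cases $|z_x(\pi)|\ge D-\beta A\pi^2/2>r$.

Now consider a monocular controller. Run the two obstacles of Lemma~\ref{lem:pair} until time $\delta$, so that the vehicle moves identically under both. Afterwards the far obstacle uses the acceleration $(-A,0)$, and the near one uses $(A,0)$. Then $E(\pi)=-A\Theta$ for the far obstacle and $E(\pi)=A\Theta$ for the near one, where in each case
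\[
\pi^2/2-2\pi\delta\le\Theta\le\pi^2/2 .
\]
Since $|\psi(t)|\le t$, we always have $0\le L(\pi)\le\pi$.

If $|\psi(\delta)|\ge\delta/2$, then $|\psi(t)|\ge t-\delta/2$ on $[\delta/2,\delta]$, and so $L(\pi)\ge c_0$. Choose the far obstacle. Then
\[
c_0-D-A\Theta\le z_x(\pi)\le D-A(\pi+\Theta).
\]
If $|\psi(\delta)|<\delta/2$, then $|\psi(t)|\le t-\delta/2$ on $[\delta,\pi]$, and so $L(\pi)\le\pi-\sin\delta\le\pi-c_0$. Choose the near obstacle. Then
\[
-D+A(\pi+\Theta)\le z_x(\pi)\le D-c_0+A\Theta .
\]
In both cases
\[
|z_x(\pi)|\le\max\{D-c_0+A\pi^2/2,\ D-A(\pi+\Theta)\}.
\]
By \eqref{eq:delta} and the choice of $A$, this is less than $r$ by an amount independent of $W$ and of the controller.
\end{proof}

\section{Conclusion}
With exact bearing and signed loom, avoidance without distance reduces to avoidance with distance against more agile obstacles. For separable tasks, $A<a$, and deterministic control of a vehicle that contains the unicycle, the acceleration bound has to be raised from $A$ to exactly $A(3a-A)/(a+A)$, whatever the number of obstacles. The reduction treats the range-based controller as a black box, so existing safety certificates can be reused.

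Two questions are not settled here. For the unicycle with one obstacle in the empty plane, Theorems \ref{thm:main} and \ref{thm:uni} place the worst-case factor between $1+2/\pi$ and $3$, and we do not know its value. We have also not determined the price under persistent measurement noise, which makes the integral in \eqref{eq:zeta} drift.

\end{document}
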